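# Reliability Function of Sparse Parity-Check Codes on the Binary Erasure Channel near Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best error exponent that codes of rate $1-\ell/k$, with parity checks of weight at most $k$, can reach on the binary erasure channel (BEC) under maximum-likelihood decoding. The result holds for all integers $3\le\ell<k$, on an interval of erasure probabilities just below the threshold of the regular ensemble. The optimum is the exponent that Mora and Rivoire derived with the cavity method. The upper bound applies to every individual code, whatever its column weights and cycles, and random regular low-density parity-check (LDPC) codes attain it. The interval depends on $(\ell,k)$ and is not explicit.

## I. Introduction

The *reliability function* of a channel is the best exponential rate at which the probability of error can decay with the block length $N$. It is known above the critical rate [4], where random linear codes attain it. These codes have dense parity checks. Codes with checks of bounded weight cannot even reach capacity [3], [5], [6], and so have a reliability function of their own.

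Mora and Rivoire [1], [2] computed by the cavity method an error exponent $E(p)$ for one family of sparse codes, the regular LDPC ensemble. They conjectured that it is exact between a critical noise $p_e$ and the maximum-likelihood threshold $p_c$. They also observed that this is the regime in which the unrestricted reliability function is known. We show here that, near $p_c$, their formula is itself a reliability function: no sparse code does better.

Fix integers $3\le\ell<k$. We call a binary matrix *sparse* if it has $N$ columns (bits) and $\lfloor\ell N/k\rfloor$ rows (checks), each of weight at most $k$. Empty rows are allowed. These matrices describe exactly the linear codes of rate at least $1-\ell/k$ whose duals are spanned by words of weight at most $k$. Given an integer $g$, the *defects* of the Tanner graph are:

- the bits of degree other than $\ell$, and their checks;
- the checks of degree other than $k$;
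- the checks on a cycle of length at most $2g$ whose bits all have degree $\ell$.

Let $B$ be the number of defects. Logarithms are natural, and $p_c$ and $E(p)$ are defined in Section III.

**Theorem.** *For all $3\le\ell<k$ and all $g$, there are $\epsilon_0,c>0$ such that the following holds whenever $0<p_c-p<\epsilon_0$.*

*(a) Uniformly over all sparse matrices, as $N\to\infty$,*
$$-\frac1N\log \mathbb P({\rm error})\le\max\Big\{0,\;E(p)-c\,(p_c-p)\frac BN\Big\}+o(1).$$

*(b) With probability tending to one, a code from the $(\ell,k)$-regular ensemble has $-\frac1N\log\mathbb P({\rm error})=E(p)+o(1)$.*

Thus $E(p)$ is the optimal exponent on this interval, and any positive density of defects lowers it. Part (a) is the main result. It covers irregular, protograph, quasi-cyclic and spatially coupled designs alike.

The converses of [3], [5], [6] hold for individual codes, but bound the rate and do not give the cavity threshold. The sharp entropy results of [7], [8] and the exponent bounds of [9] concern random ensembles. Optimality of random regular graphs has recently been studied for sparse matching networks [10]. Closest to our converse is Ruozzi's proof that the Bethe approximation bounds from below the Potts partition function of a linear code [11]. An inequality of that kind cannot give (a). The relevant cavity solution is *metastable*: it predicts a negative value for the logarithm of a moment that is always at least one. Our proof is an interpolation in the tradition of [7], designed to follow this metastable solution on an arbitrary graph. Lemma 2 adapts an idea from the capacity method for Bethe bounds [12].

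## II. Thermodynamic formalism

Let $\xi$ be the set of erased bits. The *entropy* $S(\xi)$ is the nullity of the matrix formed by the erased columns. The probability of error lies between $\frac12\mathbb P(S>0)$ and $\mathbb P(S>0)$, so we study the latter. We bias the noise by $e^{xS}$ with $x\geq0$, and write $q=e^x$.

For part (a), we replace the non-zero entries of the matrix by independent indeterminates. This can only decrease $S$. A bit is *free* if some kernel vector is non-zero on it, and *frozen* otherwise. In particular, revealed bits are frozen. With indeterminate entries, a new row is redundant exactly when all its bits are frozen.

Revealing a bit amounts to adding a unit row, and nullity is supermodular in the set of rows. The FKG inequality [13] therefore gives the following property.

**(P)** Under a product measure biased by $e^{xS}$, events of the form "these bits are frozen" are positively correlated. Their probabilities increase when rows are added or bits are revealed. The same holds for a product of such biases on nested erasure sets.

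To *split* a bit of degree $\ell$ is to replace it by $\ell$ bits of degree one, called *leaves*, one on each of its checks. Other bits are *whole*. An erased leaf acts on $S$ and on the other bits like the deletion of its check.

## III. Cavity method

The cavity equations of [1] for the average exponent can be written as
$$y=(1-\eta)^{k-1},\qquad w=\frac{1-y}{1+(q-1)y},\qquad \bar p=pw^{\ell-1},\qquad\eta=\frac{q\bar p}{1+(q-1)\bar p}.\tag{1}$$
With $\zeta=1-y$ and $\pi=(1-\eta)^k$, the potential is
$$\phi(x,p)=\log\big[(1+(q-1)y)^\ell+p(q-1)\zeta^\ell\big]-\tfrac{\ell(k-1)}k\log\big[1+(q-1)\pi\big]-\tfrac\ell kx.\tag{2}$$
This expression is stationary in $\eta$ at solutions of (1).

Substitution gives $\phi=\phi_0+\chi$. Here $\phi_0$ is $\ell/k$ times $\log\mathbb Ee^{xS}$ for an isolated check whose $k$ leaves are erased with probability $\bar p$. The second term is $\chi=f(w,\dots,w)$, where
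$$f(w_1,\dots,w_\ell)=\log\Big[1+(q-1)p\prod_iw_i\Big]-\sum_i\log\big[1+(q-1)\bar pw_i\big].$$
We shall use
$$\partial_if=(1+O(x))\,x\Big(p\prod_{j\ne i}w_j-\bar p\Big).\tag{3}$$

At $x=0$, (1) is density evolution, $\eta=p\zeta^{\ell-1}$. We then set $u=\eta\zeta$ and $h=\zeta^\ell$, and let
$$\beta=(\ell-1)(k-1)p\,\zeta^{\ell-2}(1-\eta)^{k-2}$$
be the slope of the recursion. Let $X$ be a binomial$(k,\eta)$ variable conditioned on $X\geq2$. Its mean increases from $2$ to $k$ with $\eta$. The threshold is $p_c=\eta/\zeta^{\ell-1}$, at the value of $\eta$ for which $\mathbb EX=\ell$.

**Lemma 1.** *At $(x,p)=(0,p_c)$, $\eta$ is the largest solution of (1), and*
$$\beta\le\frac2\ell,\qquad\ell(1-\eta)^{k-2}\le\frac12,\qquad\phi_x=0,\qquad\phi_{xp}=h>\frac12,\qquad\phi_{xx}>\frac\ell k\pi(1-\pi).$$

*Proof.* The law of $X$ is log-concave, so $P_2=\mathbb P(X=2)\le1/(\ell-1)$. The first two bounds follow from
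$$\beta=\frac{2(\ell-1)P_2}\ell,\qquad(1-\eta)^{k-2}=\frac{2P_2}{\mathbb E[X(X-1)]}\le\frac{2P_2}{\ell(\ell-1)}.$$
They imply $p_c<1$ and $h\geq1-\ell y>\frac12$. Along $p=\eta/\zeta^{\ell-1}$ we have $d\log p/d\log\eta=1-\beta$, and $\beta$ decreases with $\eta$. Hence $\eta$ is the largest solution.

Expanding (2) gives $\phi_x=u+\ell\eta y-\frac\ell k(1-\pi)$, which vanishes when $\mathbb EX=\ell$. It also gives $\phi_{xp}=h$ and
$$\phi_{xx}-\tfrac\ell k\pi(1-\pi)=\eta\big[(1-y)(1-u)-\ell y(1-\eta y)\big]\geq\eta(1-\eta)\big[1-y-\ell(1-\eta)^{k-2}\big]>0.\qquad\square$$

This solution extends analytically near $(0,p_c)$, and it is the one used from now on. For small $\epsilon=p_c-p>0$, the function $\phi(\cdot,p)$ has a local minimum at $x^*\sim h\epsilon/\phi_{xx}$. The *cavity exponent* is
$$E(p)=-\phi(x^*,p)\sim\frac{h^2\epsilon^2}{2\phi_{xx}}.$$

We first compare an arbitrary code with the cavity prediction for typical noise.

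**Lemma 2.** *For each $g$ there is $c_g>0$ such that the following holds for $p$ near $p_c$, with $\eta$ taken at $x=0$. Split any $n$ bits at distance more than $2$ from the defects. Erase whole bits with probability $p$ and leaves with probability $\eta$. Then*
$$\mathbb ES\geq N\phi_x(0,p)-n\chi_x(0,p)+c_gB-O(1).$$

*Proof.* Give each column its own erasure probability $p_v$, and put $U=\mathbb ES-u\sum_v\log p_v$. We remove the rows one at a time. After removing a row, visit its bits $v_1,v_2,\dots$ in turn. If $v_i$ is free with probability $\eta_i>u$, multiply $p_{v_i}$ by $u/\eta_i$. This lowers $U$ by $\psi(\eta_i)$, where $\psi(t)=t-u-u\log(t/u)$ for $t\geq u$ and $\psi(t)=0$ otherwise.

The row was redundant on the intersection of the events "$v_i$ is frozen once $v_1,\dots,v_{i-1}$ are revealed". The $i$-th event has probability at least $1-\eta_i$. By (P), the whole step raises $U$ by at most
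$$H=1-\prod_{i=1}^k(1-\eta_i)-\sum_{i=1}^k\psi(\eta_i),$$
with $\eta_i=0$ for missing bits.

Consider a maximizer of $H$ on $[0,1]^k$. If $\eta_1=1$, the other coordinates may be taken equal to $u$, and then $\partial_1H<0$, a contradiction. So all coordinates lie in $(u,1)$ and satisfy $\eta_i\big(1-\prod_{j\ne i}(1-\eta_j)\big)=u$. Subtracting two of these equations shows that the coordinates are equal. The unique maximizer is therefore $(\eta,\dots,\eta)$.

When no row is left, each column contributes $p_v-u\log p_v\geq u-u\log u$ to $U$. Summing these bounds, and using $\chi_x=-(\ell-1)u$, proves the lemma without the term $c_gB$. It remains to bound $B$ by the slack.

Call a step *tight* if it raises $U$ by more than $\max H-\gamma$. For small $\gamma$, a tight row has weight $k$ and multiplies each of its $p_v$ by nearly $\zeta$. Since $u=p\zeta^\ell$, a bit in $d>\ell$ tight rows leaves a final slack of at least $c(d-\ell)$. The degrees $d_v$ also satisfy
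$$\sum_v(\ell-d_v)_+\le\sum_v(d_v-\ell)_++k\,\#\{\text{rows of weight}<k\}+O(1).$$
So the slack accounts for all defects of degree.

For the cycles, choose a maximal family of short cycles with disjoint checks. Its size is at least a constant, depending on $g$, times the number of checks on short cycles. Remove the checks $a_m,\dots,a_1$ of each chosen cycle consecutively. We claim that one of these steps is not tight.

Suppose all are tight. Let $V$ be the set of bits of these checks. With the $m$ checks absent, each bit of $V$ is free with probability at least $\eta/2$. By (P), all are free with probability at least $(\eta/2)^{|V|}$.

On this event, regard the bits of $V$ as linear forms on the kernel. Group them into the connected components of their matroid, so that two bits are in the same component when they lie in a common circuit [14]. Restore $a_1,a_2,\dots$ in order. If the bits of a check lie in distinct components, restoring it makes them a circuit, keeps the old circuits and freezes nothing. Their components therefore merge. As the checks form a cycle, some $a_i$ must find two of its bits $v,v'$ already in a common circuit.

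Revealing the rest of that circuit leaves $v$ and $v'$ free and proportional. This happens with probability at least $c'_g>0$, for some fixed $i,v,v'$ and independently of $\gamma$. The same is true after the multiplications of the $p_v$, since each factor is at least $u$. On this event, revealing the earlier of $v,v'$ freezes the later one. One of the bounds $1-\eta_i$ used for $a_i$ thus improves by $c'_g$. For small $\gamma$, this contradicts tightness. $\square$

## IV. Arbitrary sparse codes

We now prove part (a). The constants $c,C$ depend only on $(\ell,k)$. We choose in turn $\theta$ small, $g$ large, $\rho_0$ small and $\epsilon$ small. Increasing $g$ only increases $B$. Subscripts show dependence on $\theta$ or $g$, and $C'$ may depend on all three of $\theta,g,\rho_0$.

If $c_gB\geq C\epsilon N$, Lemma 2 and concentration give $\mathbb P(S>0)\to1$. We therefore assume $c_gB\le C\epsilon N$.

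### The interpolation

Let $d(v)$ be the distance from $v$ to the defects, and call $v$ *good* if $d(v)>g$. Fix $D>1$ with $\beta D^2<1$. Put $\rho_v=0$ if $d(v)\le2$, and $\rho_v=\min(1,\rho_0D^{d(v)})$ otherwise. Then
$$\sum_{v\text{ not good}}\rho_v\le C_g\rho_0B,\qquad\#\{v:\rho_v<1\}\le C'B.$$
At time $t\in[0,1]$, each bit is split independently with probability $(1-t)\rho_v$. Let $\tau N$ be the number of split bits.

Let $x_1=K\epsilon$, where $K=K(\ell,k)$ is large. For $x\in[0,x_1]$, put $z=x-x^*$ and
$$p_{t,x}=p+\alpha(t)(x_1-x).$$
The non-increasing function $\alpha$, with $\alpha(1)=0$, is chosen in Lemma 3. Solve (1) at $(x,p_{t,x})$ to get $\bar p_{t,x}$, and let $\Phi_t(x)=\phi_0+(1-\tau)\chi$ at these values.

Let $P_{t,x}$ erase whole bits with probability $p_{t,x}$ and leaves with probability $\bar p_{t,x}$, except that we replace both log-odds by their tangents in $x$ at $x^*$. This changes the probabilities by $O(z^2)$.

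The next device penalizes patterns that are decoded with room to spare. Fix a small $\kappa>0$, and let $\nu_j=j\kappa$ for $0\le j\le J=\lfloor x_1/\kappa\rfloor$. Under $P_{t,x}$, each revealed whole bit also receives the label $j\geq1$ with probability $\kappa$ for each $j$, or no label. In *layer* $j$, the bits with label at most $j$ count as erased. Let $S_j$ be the entropy of layer $j$, so that $S_0=S$. With $c_0=(1-p_c)h/10$, define the soft minimum
$$S^+=-\sqrt N\log\sum_je^{-(S_j-c_0t\nu_jN)/\sqrt N}.$$
Let $\lambda_j$ be the normalized terms of this sum. Finally, for a configuration $\omega$ of erasures and labels, put
$$F_x(\omega)=\log P_{t,x}(\omega)+xS^++N\big[\phi(x,p)-\Phi_t(x)-c_1(1-t)z^2+\kappa z^2\big],$$
$$\mathcal Z_t=\sum_\omega\exp\Big(\min_{0\le x\le x_1}F_x(\omega)\Big).$$

**Lemma 3.** *One can choose $\alpha$ and $c_1>0$ so that:*

*(i) $\partial_x^2F_x\geq\kappa N$ whenever $\tau\le1-t+o(1)$;*

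*(ii) $\log\mathcal Z_0\geq-NE(p)+c\,c_g\epsilon B-o(N)$.*

*Proof.* (i) Let $\mathcal I$ be $\Phi_t''$ plus the Fisher information of $P_{t,x}$ divided by $N$. Then
$$N^{-1}\partial_x^2F_x=\phi_{xx}-\mathcal I-2c_1(1-t)+2\kappa.$$
The function $\phi_{xx}-\mathcal I$ is smooth and vanishes at $\alpha=\tau=0$. Evaluating it at $x=\epsilon=0$ therefore changes it by $O(\epsilon(\alpha+\tau))$. At that point,
$$\mathcal I=(1-\tau)\mathcal I_1+\tau\mathcal I_0,\qquad\mathcal I_1=\phi_{xx}-2h\alpha+\frac{\alpha^2}{p(1-p)}.$$
Here $\mathcal I_0$ is $\ell/k$ times the variance, for an isolated check, of the statistic conjugate to $x$.

Let $\alpha^*=p(1-\eta-(\ell-1)y)$, which is positive by Lemma 1. Since $p-\eta\le(\ell-1)y$, we have $\alpha^*\le p(1-p)$. Hence $\mathcal I_1\le\phi_{xx}-(2h-1)\alpha$ for $0\le\alpha\le\alpha^*$.

For $\alpha=\alpha^*$, differentiating (1) shows that $\eta$ is constant to first order in $x$. The conjugate statistic is then, up to a constant, the indicator that no leaf is erased. So $\mathcal I_0=\frac\ell k\pi(1-\pi)<\phi_{xx}$.

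Take $\alpha(t)=\alpha^*\min(1,K_0(1-t))$ with $K_0$ large. Then $\phi_{xx}-\mathcal I\geq6c_1(1-t)-o(1)$ for some $c_1>0$.

(ii) At $t=0$, all but $C'B$ checks are isolated, with $k$ leaves, and $S^+=S+o(N)$. Define a trial law $Q$ as follows. On the isolated checks, use $P_{0,x^*}$ biased by $e^{x^*S}$. Elsewhere, use the product law of Lemma 2 with parameter $p_{0,0}$. Labels keep their conditional law.

The statistics in $F_x$ concentrate under $Q$. The Gibbs variational principle thus gives
$$\log\mathcal Z_0\geq\min_x\big[\mathbb E_QF_x+H(Q)\big]-o(N),$$
where $H(Q)$ is the Shannon entropy. Compare $\mathbb E_Q[\log P_{0,x}+xS]+H(Q)$ with $N\Phi_0(x)$. The isolated checks fall short of their share by at most $\frac12(\mathcal I_0+O(\epsilon))z^2N$. By Lemma 2, the rest exceeds its share by at least $xc_gB-C'\epsilon^2B-O(1)$. Since $\phi(x,p)\geq-E(p)+\frac12(\phi_{xx}-O(\epsilon))z^2$,
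$$\log\mathcal Z_0\geq-NE(p)+\min_x\big[c_1Nz^2+xc_gB\big]-C'\epsilon^2B-o(N).$$
Treating $x\geq x^*/2$ and $x<x^*/2$ separately gives (ii). $\square$

### The derivative

**Lemma 4.** *For almost every $t$, averaging over the split set,*
$$\frac d{dt}\mathbb E\log\mathcal Z_t\geq-\epsilon(C_g\rho_0+C'\epsilon)B-o(N).$$

*Proof.* **Step 1: local laws.** We may assume the condition of Lemma 3(i), which fails with vanishing probability. Let $\mu$ be the law proportional to $\exp(\min_xF_x)$, and let $x$ now denote the minimizer.

Changing boundedly many bits, or splitting one, moves $x$ and the $\lambda_j$ by $o(1)$. So, given everything outside a bounded set of bits, $\mu$ agrees up to a factor $1+o(1)$ with the law proportional to
$$P_{t,x}\exp\Big(x\sum_j\lambda_jS_j\Big),$$
with $x$ and $\lambda$ fixed. Property (P) applies to this law.

Around a bit $v$, we condition on everything outside the ball of radius $R$, taken along paths through bits of degree $\ell$. The radius is uniform in $[R_0,2R_0]$. Conditional expectations form a reversed martingale in $R$, and balls around nearby bits interlace. Moving the center by a bounded distance thus changes the conditional expectation of a bounded variable by $O(R_0^{-1/2})$ in $L^2$.

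All local quantities below are Lipschitz functions of such conditional expectations. We may therefore use a common conditioning for nearby bits. We let $R_0\to\infty$ after $N$, and omit these errors.

**Step 2: merging one bit.** Fix a layer $j$ and a bit $v$ that is good or within bounded distance of a good bit. Suppose first that $\lambda_j=1$, that $\nu_j=0$, and that the erasure probabilities are exactly $p_{t,x}$ and $\bar p_{t,x}$. In this step we write these as $p$ and $\bar p$, and $y,w,\eta$ refer to them.

Let $\langle\cdot\rangle$ be the conditional law with $v$ and its checks deleted. For a set $I$ of these checks, let $r(I)$ be the number of redundant rows when $I$ is restored with $v$ revealed. Write $r$ when $I$ contains all of them, and $h_v=\langle r=0\rangle$.

Let $y_a$ be the probability that check $a$ is redundant when restored first. Let $y'_a$ be this probability when it is restored last, under the law that includes the other checks. In any given order, the successive probabilities $\tilde y_a$ satisfy $y_a\le\tilde y_a\le y_a'$, and
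$$\langle q^r\rangle=\prod_a\big(1+(q-1)\tilde y_a\big),\qquad h_v\geq\prod_a(1-\tilde y_a).\tag{4}$$
For the inequality, condition on the earlier checks not being redundant. On that event, restoring them does not change the law. By (P), the conditioning makes the next check less likely to be redundant. The same relations hold for any subset of the checks.

Let $s_v\geq s_v'$ be the two largest of the *surpluses* $(y_a-y)_+$. Define the *deficit* $\delta_v$, the *slack* $\sigma_v$ and the *gain* $\Gamma_v$ by
$$\delta_v=\sum_a(y-y_a)_+,\qquad\sigma_v=\Big|h_v-\prod_a(1-y_a')\Big|+\sum_a(y_a'-y_a),\qquad\Gamma_v=\sigma_v+s_vs_v'.$$
Let $\eta_{va}$ be the probability that $v$, or its leaf on $a$, is free when only $a$ is deleted.

The neighborhood of $v$ of radius $g/2$ is a regular tree, possibly with split bits. Its law is within $C_g\epsilon$ of the product law. Belief propagation on this tree gives, by Lemma 1,
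$$\delta_v\le\iota,\qquad\eta_{va}\le\eta+\iota,\tag{5}$$
where $\iota\to0$ as $g\to\infty$ and then $\epsilon\to0$.

Up to a common factor, the conditional partition functions with $v$ whole and with $v$ split are
$$W=\langle q^r\rangle+p(q-1)h_v,\qquad V=\sum_I(1-\bar p)^{|I|}(q\bar p)^{\ell-|I|}\langle q^{r(I)}\rangle.$$
Use (4) in $W$. In $V$, bound $\langle q^{r(I)}\rangle$ by $\prod_{a\in I}(1+(q-1)\tilde y_a)$, and keep the exact value when $|I|=1$. With $w(\cdot)$ the function in (1), this gives
$$\log\frac WV\geq f\big((w(\tilde y_a))_a\big)+cx\Big[h_v-\prod_a(1-\tilde y_a)+\sum_a(\tilde y_a-y_a)\Big].$$
By (3) and (5), replacing $\tilde y_a$ by $y_a$ in $f$ costs at most $C\iota x\sum_a(\tilde y_a-y_a)$, which the bracket absorbs. Averaging over the orders then bounds the bracket below by $c\sigma_v$.

To estimate $f$, start from $(w,\dots,w)$ and first move the coordinates with a surplus, largest first. By (3), this gains at least $cxs_vs_v'$. Moving the other coordinates then loses at most $Cxs_v\delta_v$. Hence
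$$\log\frac WV-\chi\geq x\big(c\,\Gamma_v-Cs_v\delta_v\big).\tag{6}$$

We now drop the simplifying assumptions. Put $\varepsilon_j=x(1-\lambda_j)+z^2$. The systems compared above differ in boundedly many rows and columns. Reweighting between them with $\sum_i\lambda_iS_i$ instead of $S_j$ changes probabilities by $O(x(1-\lambda_j))$. So every relation above holds in layer $j$ with an error $O(\varepsilon_j)$, or $O(x\varepsilon_j)$ for logarithms of partition functions.

In layer $j$, a whole bit is erased with the additional probability $(1-p)\nu_j$. This adds at least $\frac12(1-p_c)x\nu_jh_v$ to the right side of (6). The true value of $\log(W/V)$ is the $\lambda$-average of its values in the layers, up to $O(x\sum_j\lambda_j\varepsilon_j)$. Indeed, the terms of first order in $x$ are linear in $\lambda$, and the remainder is $x^2$ times a Lipschitz function of the increments.

**Step 3: a large surplus implies a gain nearby.** We show that, in each layer and for some $m=m(\theta)$,
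$$s_v\le\theta+C_\theta G_v,\qquad G_v=\sum_{{\rm dist}(v,v')\le m}\Gamma_{v'}.\tag{7}$$
Suppose $G_v\le\gamma$. Write $o_*$ for quantities that vanish with $\gamma,\iota,\epsilon$. At this accuracy, reweightings can be ignored.

Let a check $a$ of $v$ have surplus $s\geq\theta$, and delete $a$. Each other bit $v'$ of $a$ is frozen whenever belief propagation on its own subtree determines it. Up to $o_*$, these events are independent and have probability $1-\eta$. Therefore
$$s\le\sum_{v'}(\eta-\eta_{v'a})+o_*.$$
So some $v'$ has $\eta_{v'a}\le\eta-\theta/k$, and this bit must be whole. By (4) at $v'$, another of its checks $a'$ has surplus $s'\geq c\theta$. Since $\Gamma_{v'}\le\gamma$, all its remaining checks, including $a$, have surplus $o_*$.

Let $\Pi$ be the probability that all $k$ bits of $a$ are frozen. By (P) and (5) at $v$,
$$\Pi\geq(y+s)(1-\eta)-o_*.$$
At $v'$, let $I$ be the set of checks other than $a$. Then $\Pi\le y_a'-p\big(\langle r(I)=0\rangle-h_{v'}\big)+o_*$. By (4) and $\sigma_{v'}\le\gamma$,
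$$\Pi\le y'_a\Big(1-p\prod_{b\in I}(1-y_b')\Big)+o_*\le y(1-\eta+s')+o_*.$$
Since $y\le(1-\eta)/6+o_*$, we get $s'\geq2s$. Repeat the argument from $(a',v')$. After about $\log_2(1/\theta)$ steps the surplus exceeds one, which is impossible. This proves (7), with $C_\theta=1/\gamma$.

**Step 4: deficits are controlled by gains.** By (P), $y_a'\geq\prod_{v'\ne v}(1-\eta_{v'a})$. Thus
$$y-y_a\le\sigma_v+(1-\eta)^{k-2}\sum_{v'\ne v}(\eta_{v'a}-\eta)_+.$$
A leaf has $\eta_{v'a}=\eta+O(\varepsilon_j)$. For a whole bit, with $I$ as above and up to $O(\varepsilon_j+\nu_j)$,
$$\eta_{v'a}=\frac{qp\,b}{1+(q-1)p\,b},\qquad b=\frac{\langle r(I)=0\rangle}{\langle q^{r(I)}\rangle}.$$
The argument for (4) gives $\langle r(I)=0\rangle(1-y_a')\le h_{v'}$, with all quantities taken at $v'$. There are two cases.

- If $y_a'\le(1+y)/2$, then $b\le\prod_{a'\in I}w(y_{a'})+C\sigma_{v'}$.
- Otherwise, (7) gives $C_\theta G_{v'}\geq c$, and (5) gives $\eta_{v'a}-\eta\le C\iota C_\theta G_{v'}$.

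In both cases,
$$(\eta_{v'a}-\eta)_+\le\big(p\zeta^{\ell-2}+O(\iota)\big)\sum_{a'\in I}(y-y_{a'})_++C\big(\sigma_{v'}+\iota C_\theta G_{v'}+\varepsilon_j+\nu_j\big).$$
Sum over the edges at good bits, with weights $\rho_v$. The deficits reappear on the right with a coefficient at most $\beta D^2+O(\iota)<1$. Since $\iota$ is chosen after $\theta$, we obtain
$$\sum_{\rm good}\rho_v\delta_v\le C\sum_{\rm good}\rho_v\Gamma_v+C(\varepsilon_j+\nu_j)N+C_g\rho_0B.\tag{8}$$

**Step 5: summation.** The derivative has two parts. The first comes from merging each bit $v$ at rate $\rho_v$. By Jensen's inequality, merging raises $\log\mathcal Z_t$ by at least the mean of $\log(W/V)-\chi$, computed with $v$ split. Changing the status of $v$ alters the law of the conditioning by a factor $1+O(\epsilon)$. This is harmless, because it multiplies the non-negative gain and loss terms separately. A bit that is not good contributes at least $-Cx$. By (4), (5) and (7),
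$$s_v\delta_v\le\theta\delta_v+\iota C_\theta G_v,\qquad h_v\geq h-C\theta-CC_\theta G_v.\tag{9}$$

The second part is $\mu(\partial_tF_x)$. Its explicit terms are $c_1Nz^2-xc_0N\sum_j\lambda_j\nu_j$. The rest comes from $\log P_{t,x}-N\Phi_t$.

The log-odds of $p_{t,x}$ and $\bar p_{t,x}$ are non-increasing in $t$, at a rate $O(\epsilon)$. Since $\chi$ is stationary in $w$, each bit or leaf contributes this rate times the amount by which its erasure probability falls short of the cavity value. In the setting of Step 2, a whole bit is erased with probability
$$p+\frac{p(1-p)(q-1)b}{1+p(q-1)b},\qquad b=\frac{h_v}{\langle q^r\rangle}\le w^\ell+C(\delta_v+\sigma_v).$$
Labels only lower this value. A leaf is erased with probability at most $q\bar p/\big[q\bar p+(1-\bar p)(1+(q-1)y_a)\big]$. Averaging over the layers as in Step 2, a good bit contributes at least
$$-Cx\sum_j\lambda_j\big[\epsilon(\delta_v+\sigma_v)+\varepsilon_j\big].$$
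Any bit contributes at least $-C\epsilon x$, and we use this bound when $\rho_v<1$.

Now combine (6), (8) and (9). For $\theta$ small, the losses $C\theta\delta_v$ are absorbed by the gains. The terms in $\nu_j$ have the total coefficient $\frac13(1-p_c)h-c_0-C\theta$ or more, which is positive. With $\Lambda=\sum_{i<j}\lambda_i\lambda_j$, we have $\sum_j\lambda_j\varepsilon_j=2x\Lambda+z^2$, and $c_1Nz^2$ absorbs the errors in $z^2$. There remains
$$\frac d{dt}\mathbb E\log\mathcal Z_t\geq\mathbb E\Big[cx\sum_j\lambda_j\sum_{\rm good}\rho_v\Gamma_v^{(j)}-C\epsilon x\Lambda N\Big]-\epsilon(C_g\rho_0+C'\epsilon)B-o(N).\tag{10}$$

To finish, let $i<j$. The definition of the weights gives
$$\lambda_i\lambda_j\big[S_j-S_i-c_0t(\nu_j-\nu_i)N\big]\le\sqrt N.$$
By supermodularity, $S_j-S_i$ is at least the number of bits with label in $(i,j]$ that would be free in layer $i$ if erased. Each good bit is whole with probability at least $t$. Given this, it is counted with probability at least $(1-O(\epsilon))(1-p)(\nu_j-\nu_i)h_v^{(i)}$. Hence, for $t>0$,
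$$\mathbb E\Big[x\lambda_i\lambda_j\sum_{\rm good}h_v^{(i)}\Big]\le\tfrac h5N\,\mathbb E[x\lambda_i\lambda_j]+o(N).$$
All but $C'\epsilon N$ bits have $\rho_v=1$. Comparing with (9), and summing over $i<j$, shows that the first term in (10) is at least $c_\theta N\,\mathbb E[x\Lambda]-o(N)$. For small $\epsilon$, it dominates the second. $\square$

### Proof of part (a)

The derivative in Lemma 4 is bounded by $O(N)$, so we may integrate. For $\rho_0$ and $\epsilon$ small, Lemma 3 gives
$$\log\mathcal Z_1\geq-NE(p)+c\,c_g\epsilon B-o(N).\tag{11}$$
At $t=1$ no bit is split, the erasure probability is $p$, and $\Phi_1=\phi$. Therefore
$$\mathcal Z_1\le e^{\kappa x_1^2N}\,\mathbb E\,e^{x_1\min(S^+,0)}.$$

Let $E'$ be the smaller of $2E(p)$ and $-\frac1N\log\mathbb P(S>0)$. We claim that
$$\mathbb P(S_j>0)\le e^{-N(E'-C\epsilon\nu_j)},$$
with $C$ independent of $K$. This is trivial if $\nu_j\geq\epsilon/2$, since $E'\le C\epsilon^2$. Otherwise, apply Hölder's inequality with exponent $\epsilon/\nu_j$ to the likelihood ratio of the two erasure laws. Its norm is at most $e^{CN\epsilon\nu_j}$.

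If $j\geq1$ is the first layer with $S_j>0$, then $S^+\le-c_0\nu_{j-1}N$. If there is no such layer, then $S^+\le-c_0\nu_JN$. For $K$ large, these bounds give $\mathcal Z_1\le(J+2)e^{-N(E'-C\kappa)}$. Comparing with (11) and letting $\kappa\to0$ proves (a). $\square$

## V. LDPC codes

We now prove part (b), over $\mathbb F_2$. The ensemble is the configuration model, with edge multiplicities reduced modulo 2, so (a) applies to its codes. With probability tending to one, the minimum distance exceeds $\delta N$ for some $\delta>0$ [3], [15]. By Markov's inequality, it suffices to show that, averaged over the ensemble,
$$\mathbb P(\xi\text{ supports a codeword of weight}\geq\delta N)\le e^{-NE(p)+o(N)}.\tag{12}$$

The peeling decoder stops on a *core* with $N_c$ bits and $M_c$ checks. Given its degrees, the core is again a configuration model. At $p_c$, the fluid limit of the decoder ends with $N_c=M_c=uN$ and check degrees distributed as $X$ [8], [16]. It reaches this point transversally, because $\beta<1$.

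The process has bounded increments and Lipschitz drift. By Azuma's and Gronwall's inequalities, its final profile, including $|\xi|/N$, leaves any fixed neighborhood of this limit with probability at most $e^{-cN}$. Here $c$ depends on the neighborhood and is uniform for $p$ close enough to $p_c$. For small $\epsilon$ this is negligible in (12), so we consider only profiles in a small neighborhood.

**Lemma 5.** *Given such a profile, the expected number of codewords of weight at least $\delta N$ in the core is at most $2^{N_c-M_c}N^{O(1)}$.*

*Proof.* We use the first-moment method on the core, as in [8]. Put $\ell'=\ell/(\ell-1)$. For relative weight $\varpi$, bound the number of even assignments of edges by their generating function at $b=(\varpi/(1-\varpi))^{1/\ell'}$. With $\vartheta=(1-b)/(1+b)$, the expected number of codewords is at most
$$N^{O(1)}\,2^{N_c-M_c}\,\frac{\prod_a(1+\vartheta^{d_a})}{T(\vartheta)^{N_c}},\qquad T(\vartheta)=\Big[\frac{(1+\vartheta)^{\ell'}+(1-\vartheta)^{\ell'}}2\Big]^{\ell-1},$$
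where the $d_a$ are the check degrees. Here $\vartheta$ is bounded away from $1$. By Jensen's inequality and compactness, it suffices to prove $1+\mathbb E\vartheta^X<T(\vartheta)$ on $[-1,1)\setminus\{0\}$, with strict inequality between the coefficients of $\vartheta^2$. Since $T$ is even and $\mathbb P(X=3)>0$, we may take $\vartheta>0$.

A log-concave law is smaller in the convex order than the geometric law with the same mean and starting point. Thus
$$\mathbb E\vartheta^X\le\frac{\vartheta^2}{1+(\ell-2)(1-\vartheta)}.$$
On the other hand, $T-1$ is the generating function of a law with mean $\ell$ and mass $\ell'/2>1/(\ell-1)$ at $2$. The rest of this law has mean $2\ell$. With $n=2\ell-2$, Jensen's inequality gives
$$T(\vartheta)-1\geq\vartheta^2\Big[1-\frac{\ell-2}n(1-\vartheta^n)\Big].$$
The comparison now follows from
$$\frac{n(1-\vartheta)}{1-\vartheta^n}\geq1+\frac{n-1}2(1-\vartheta).$$
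Indeed, the left side is the mean number of successes in $n$ trials of probability $1-\vartheta$, given at least one. The first success occurs on average no later than $(n+1)/2$. $\square$

Since $\min(1,2^{N_c-M_c})\le q^{N_c-M_c}$ for $1\le q\le2$, the next lemma at $x=x^*$ completes the proof of (12).

**Lemma 6.** *For small $x>0$, the expectation of $q^{N_c-M_c}$, restricted to these profiles, is at most $e^{N\phi(x,p)+o(N)}$.*

*Proof.* Let $n_0,n_1,n_2$ be the fractions of revealed, peeled and core bits. A revealed bit removes $\ell$ uniformly random check sockets. A peeled bit removes the last socket of one check, and then $\ell-1$ random sockets. If $W$ checks lose their last socket in a random removal, then $N_c-M_c=|\xi|-\ell N/k+W$.

Put $g_j(b)=(1+b)^j+(q-1)b^j$, so that $g_0=q$ and $g_j'=jg_{j-1}$. Let
$$\Pi(b)=q^W\prod_ag_{d_a}(b),$$
where the product runs over the non-empty checks with their current degrees. A forced removal divides $\Pi(b)$ by $1+qb$. After a random removal among $R$ sockets, the expectation of $\Pi(b)$ is $\Pi'(b)/R$. For $\Delta=O(1/N)$, the inequality $t\le e^{t-1}$ gives
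$$\Pi'(b-\Delta)\le\frac{1+O(1/N)}{e\Delta}\,\Pi(b).$$

During the revealed bits, let $b$ decrease linearly from $b_0$ to $b_1$. During the peeled bits, let $(1+qb)^{\ell'}$ decrease linearly from $1+L=(1+qb_1)^{\ell'}$ to $1$. At the end, $\Pi(0)=q^W$. Multiplying the bounds, the contribution of $(n_0,n_1,n_2)$ is at most $e^{N\mathcal B+o(N)}$, where
$$\mathcal B=\frac\ell k\log\frac{g_k(b_0)}q+(\ell-1)\sum_in_i\log n_i+n_0\log\frac{1-p}{(b_0-b_1)^\ell}+n_1\log\frac{pq^\ell}{L^{\ell-1}}+n_2\log(pq).$$

Write $\bar n=n_1+n_2$. At $x=0$, $\mathcal B$ separates in the variables $(1+b_1)/(1+b_0)$ and $1+L$. It has a non-degenerate minimum where these equal $\bar n$ and $\bar n/n_2$. Let $\mathcal B^*$ be the value at the continuation of this minimum to small $x$. With $\varsigma=(n_2/\bar n)^{1/\ell}$ and $D(\cdot\|\cdot)$ the binary divergence,
$$\mathcal B^*=-D(\bar n\|p)+x\Big[\ell\bar n\varsigma^{\ell-1}-(\ell-1)\bar n\varsigma^\ell-\tfrac\ell k\big(1-(1-\bar n\varsigma^{\ell-1})^k\big)\Big]+O(x^2),$$
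with a smooth remainder. The $\varsigma$-derivative of the bracket is a positive multiple of $1-(1-\bar n\varsigma^{\ell-1})^{k-1}-\varsigma$. At $(\bar n,\varsigma)=(p_c,\zeta)$, this vanishes with slope $\beta-1<0$. So for small $x>0$, $\mathcal B^*$ is strictly concave in $(\bar n,\varsigma)$ on a fixed neighborhood.

Finally, substitution of (1) shows that $\mathcal B$ is stationary in all variables, with value $\phi(x,p)$, at
$$1+qb_0=\frac1{\bar p},\qquad1+qb_1=w^{1-\ell},\qquad(n_0,n_1,n_2)\propto\big(1-p,\;p(1-w^\ell),\;pqw^\ell\big).$$
By concavity, this value is the maximum of $\mathcal B^*$ on the neighborhood. $\square$

## VI. Discussion

Near threshold, the cavity formula describes more than an ensemble. It plays for sparse codes the role that the sphere-packing exponent plays for unrestricted ones, and Gallager's regular ensemble is optimal. The converse uses only the positions of the non-zero entries, so it holds for linear codes over any finite field on the erasure channel.

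The theorem has three limitations. First, the interval is obtained by compactness, and we do not claim that it reaches the critical noise $p_e$. The proof needs $x$ to be small, because defects are paid for by Lemma 2, which concerns typical noise. Second, the constraint is on the maximal row weight, and the design column weight $\ell$ must be an integer. Third, the argument relies on the positive correlations (P), for which we know no substitute on the binary symmetric channel.
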